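# One Injector Is Not Enough: Representation Limits of the Generative Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative Cramér-Rao bound (GCRB) replaces an unknown likelihood by a conditional normalizing flow. Its convergence to the Cramér-Rao bound (CRB) rests on the assumption that the flow can represent the channel. We examine this assumption for flows that receive the parameter only through affine injector layers. For one injector we prove two lower bounds, valid at every width and depth. First, on an edge-width model in dimension $d\ge3$, the population training loss can be made arbitrarily close to optimal. Yet every sufficiently accurate, lightly trimmed flow gives a GCRB of at most $O(d/n)$ times the CRB somewhere in a range of $n$ octaves. Second, every dequantized finite-alphabet channel with positive $C^1$ probabilities and nonzero Fisher information stays a positive total variation distance from all one-injector flows, uniformly in the dimension. The number of injectors in these results is sharp. When there are fewer parameters than measurement coordinates, there exist trimmed two-injector networks that approximate the density, score and Fisher information of any regular channel, uniformly on compact parameter sets.

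**Index Terms:** CRB, normalizing flows, affine injector, lower bounds, universal approximation.

## I. Introduction

Computing a CRB requires the likelihood of the measurements. Habi, Messer and Bresler [1] proposed to learn this likelihood with a conditional normalizing flow and to invert the Fisher information matrix (FIM) of the learned model. They bound the FIM error in terms of a total variation (TV) distance and a relative Fisher information, and they prove convergence when the architecture contains an exact generator and training finds it. They leave the effect of limited representation power open. Later learned bounds use score networks [2], [3] and do not address this question for flows.

In the architecture of [1], the coupling layers do not see the parameter. It enters through *affine injectors* [4], which shift and scale each coordinate by an amount that depends on the parameter alone. We ask how far the convergence guarantee can be extended by enlarging the rest of the network.

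Known universality theorems do not answer this. Those in [5]–[9] concern a single map or a single distribution. The closest positive result, due to Lyu et al. [10], approximates parametric diffeomorphisms with their derivatives, but supplies the parameter to every coupling layer. Negative results such as the one for volume-preserving flows [8] restrict the parameter-free layers, which we leave arbitrary. The closest classical result is Ferguson's description of the one-parameter exponential families on the line that are exactly location or scale families [11]. Our question allows approximation and arbitrary changes of variables in any dimension.

Our contributions are as follows.

- We give a channel on which one-injector flows can approach the optimal likelihood, and on which doing so forces the GCRB to be wrong by an unbounded factor.
- We prove a dimension-free TV error floor for one-injector flows on every informative quantized channel.
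- We show that two injectors remove the representation error for all regular channels with fewer parameters than measurement coordinates.

Sec. II states the problem and Sec. III the results. Sec. IV discusses examples, and Sec. V concludes. Proofs are in Sec. VI, with two auxiliary lemmas in the Appendix.

## II. The Generative Cramér-Rao Bound with Affine Injectors

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\odot$ for the entrywise product, and $\varphi$ for the standard normal density. The image of a law $m$ under $T$ is $T_\#m$. A function is *unimodular* if its modulus is identically one.

### B. Data Model and Problem Statement

Let $\Theta\subset\mathbb R^k$ be bounded and open. A channel is a family of laws $P_\theta$ on $\mathbb R^d$, with densities $p(r;\theta)$, score $s=\nabla_\theta\log p$ and FIM $F_R=\int ss^Tp\,dr$. Training parameters have a density $p(\theta)\ge\epsilon_\Theta>0$, as in [1].

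**Assumption II.1 (Regular channel).**

1. The set $\Upsilon=\{r:p(r;\theta)>0\}$ does not depend on $\theta$, and $p(r;\cdot)\in C^1$ for $r\in\Upsilon$.
2. For compact $K\subset\Theta$ and bounded $B\subset\Upsilon$, the score is bounded on $B\times K$.
3. For compact $K\subset\Theta$, $\int_\Upsilon\sup_{\theta\in K}(1+\|s\|^2)p\,dr<\infty$.

An injector is a map $A_\theta(x)=\mu(\theta)+\sigma(\theta)\odot x$, with $\mu,\sigma\in C^1$ and $\sigma>0$. The class $\mathcal G_L$ consists of the generators
$$
G(\cdot;\theta)=T_L\circ A^{L}_\theta\circ\cdots\circ T_1\circ A^{1}_\theta\circ T_0,
$$
where the $T_i$ are arbitrary $C^2$ diffeomorphisms of $\mathbb R^d$ that do not depend on $\theta$. We call $G$ a *network* if each $T_i$ is a finite composition of invertible affine maps and affine couplings, and all coupling and injector coefficients are computed by SiLU perceptrons, as in [1]. Our lower bounds hold for all of $\mathcal G_1$. Our two-injector construction uses networks.

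Let $Q_\theta$ be the law of $G(Z;\theta)$ for $Z\sim\mathcal N(0,I)$, with density $q$ and score $s_G$. Samples outside a bounded trusted region $\hat\Upsilon\subset\Upsilon$ are trimmed. Define
$$
\hat F_G=\int_{\hat\Upsilon}s_Gs_G^Tq\,dr,\qquad
I_F=\int_{\hat\Upsilon}\|s_G-s\|^2q\,dr,\qquad
\beta=Q_\theta(\hat\Upsilon^c),
$$
and $\mathrm{TV}=\frac12\int|p-q|\,dr$. All four are functions of $\theta$, and $\mathrm{GCRB}=\hat F_G^{-1}$. When $\|s\|\le C_R$, the learning-error theorem of [1] reads
$$
\|F_R-\hat F_G\|\le\eta\triangleq2C_R^2\widehat{\mathrm{TV}}+2(\|\hat F_G\|I_F)^{1/2}+I_F. \tag{1}
$$
Here $\widehat{\mathrm{TV}}=\frac12\int|p-q1_{\hat\Upsilon}|\,dr$ lies between $\mathrm{TV}/2$ and $\mathrm{TV}+\beta/2$.

Maximum likelihood training aims to minimize the excess loss $\mathcal E=\int\mathrm{KL}(P_\theta\|Q_\theta)p(\theta)\,d\theta$. By the inequalities of Pinsker and Jensen,
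$$
\overline{\mathrm{TV}}\triangleq\int_\Theta\mathrm{TV}\,d\theta\le\epsilon_\Theta^{-1}\sqrt{\mathcal E/2}. \tag{2}
$$

**Problem 1.** Find the least $L$ such that, for every regular channel and compact $K\subset\Theta$, a network with $L$ injectors and a trusted region can make $\sup_K(\mathrm{TV}+\beta+I_F)$ arbitrarily small.

## III. Theoretical Properties

### A. GCRB Error with One Injector

Consider one randomly placed pixel of a sigmoidal edge with unknown width $\theta\in\Theta=(0,2)$:
$$
r=(u,x,r_3,\dots,r_d),\qquad x=\psi(u/\theta)+v,\qquad \psi(y)=\frac1{1+e^{-y}}. \tag{3}
$$
Here $u,r_3,\dots,r_d$ are standard normal, $v$ is standard Cauchy, and all are independent. This channel is smooth and regular. Its FIM is positive and its score is bounded for each $\theta$, as (1) requires.

**Theorem III.1 (A good fit forces a wrong bound).** Let $d\ge3$ in (3), and let $I_j=[2^{-j},2^{1-j}]$.

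(a) $\inf_{G\in\mathcal G_1}\mathcal E=0$.

(b) There are absolute constants $c,C>0$ with the following property. Let $n\ge1$ and $\epsilon_0=c\,4^{-n}/d^2$. If $G\in\mathcal G_1$ satisfies $\overline{\mathrm{TV}}\le\epsilon_0$, and $\beta\le\epsilon_0$ on $[2^{-n},1]$, then
$$
\sum_{j=1}^n\frac{\int_{I_j}F_R\,d\theta}{\int_{I_j}\hat F_G\,d\theta}\le Cd. \tag{4}
$$
In particular, at least half of these $n$ octaves contain a point where
$$
\mathrm{GCRB}(\theta)\le\frac{2Cd}{n}\,\mathrm{CRB}(\theta).
$$

The proof is in Sec. VI-A. A correct FIM would make the sum in (4) equal to $n$, so one injector can serve only $O(d)$ octaves. The conclusion also holds without trimming, since enlarging $\hat\Upsilon$ increases $\hat F_G$.

By (a) and (2), every loss-minimizing sequence in $\mathcal G_1$ eventually meets the accuracy hypothesis of (b), for each $n$. Along such a sequence the untrimmed bound satisfies $\inf_\theta\mathrm{GCRB}/\mathrm{CRB}\to0$. We have not optimized $C$, and the result should be read asymptotically.

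### B. Learning Error with One Injector

On other channels even the density cannot be fitted. Call a channel *quantized* if
$$
p(r;\theta)=\sum_{j=1}^M\pi_j(\theta)h_j(r),\qquad h_ih_j=0\quad(i\ne j), \tag{5}
$$
where the $h_j$ are densities and the $\pi_j$ are positive $C^1$ probabilities. This is the law of a finite-alphabet measurement after dequantization. Call a channel *informative* if its FIM is nonzero at some $\theta$.

**Theorem III.2 (Dimension-free error floor).** For every informative quantized channel there is $c_\pi>0$ such that
$$
\overline{\mathrm{TV}}\ge c_\pi\qquad\text{for all }G\in\mathcal G_1.
$$
The constant depends only on the functions $\pi_j$ on $\Theta$. It is independent of $d$ and of the $h_j$.

Thus $\mathcal E\ge2\epsilon_\Theta^2c_\pi^2$, whatever padding or dequantization noise is used. The proof, in Sec. VI-B, uses compactness and does not give a numerical value of $c_\pi$.

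For a binary alphabet and pure shifts, this obstruction is akin to the Choquet–Deny theorem [12]. Shifts and scalings do not commute, so we first remove the shifts by taking a Fourier magnitude, as in Fourier–Mellin invariants. The key step is to apply this transform to a *complex power* of the density.

The obstruction is generic. Step 1 of Sec. VI-C shows that every informative regular channel is a $\overline{\mathrm{TV}}$-limit of informative quantized channels. Each of these has a neighborhood that contains no one-injector flow.

### C. Convergence with Two Injectors

**Theorem III.3 (Two injectors suffice).** Let $1\le k<d$, let the channel be regular, let $K\subset\Theta$ be compact, and let $\epsilon>0$. Let $\hat\Upsilon$ be the intersection of $\Upsilon$ with a sufficiently large centered ball. There is a network with two injectors such that
$$
\sup_{K}\left(\mathrm{TV}+\beta+I_F+\|\hat F_G-F_R\|\right)\le\epsilon.
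$$
The two injectors are the shifts by $(\theta,0)$ and $(-\theta,0)$. If $F_R\succ0$ on $K$, one can also ensure $\sup_K\|\mathrm{GCRB}-\mathrm{CRB}\|\le\epsilon$.

The proof is in Sec. VI-C. The first injector writes $\theta$ into $k$ coordinates, the middle layers read it, and the second injector erases it. This follows the pattern of uncomputation in reversible computing [13].

**Corollary III.3.1.** For $1\le k<d$, the answer to Problem 1 is $L=2$.

Necessity follows by applying Theorem III.2 on a ball with closure in $\Theta$, since quantized channels are regular.

## IV. Measurement Model Examples

**Location and scale models.** The two validation models of [1] are a linear Gaussian model and a scale model. Each is one injector applied to a fixed noise law, so neither exhibits the obstructions above.

**Quantized measurements.** Dequantization is the treatment suggested in [1] for discrete data. Theorem III.2 covers any finite number of finitely quantized samples of a smoothly parametrized signal in nondegenerate Gaussian noise, provided the samples carry information about the parameter.

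**Smooth mixtures.** Take $(1-\theta)\mathcal N(-a,I)+\theta\mathcal N(a,I)$ with $0<\theta<1$. Conditioning each component on its own half-space gives a channel (5) with $\pi=(1-\theta,\theta)$. The TV error of this replacement tends to zero as $\|a\|\to\infty$. For large $\|a\|$, this smooth and positive channel therefore has a floor of at least $c_\pi/2$.

**Image denoising.** Here $k=d$. Appending one independent Gaussian coordinate leaves the CRB unchanged and makes Theorem III.3 applicable to regular noise models. More generally, if padding is allowed, the answer to Problem 1 is two for all $k,d\ge1$.

## V. Conclusions and Future Work

With one injector, no increase in width or depth removes the representability assumption behind the GCRB, and a nearly optimal likelihood can force an arbitrarily inaccurate bound. With two injectors and $k<d$, representation is no longer an obstacle for regular channels.

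Theorem III.3 is an existence result. It does not bound the network size or show that maximum likelihood finds the network. Its construction is also increasingly ill-conditioned as $\epsilon\to0$. Whether this is necessary, and the exact answer to Problem 1 for $k\ge d$ without padding, remain open here. Our lower bounds do not apply to couplings that receive $\theta$ directly.

## VI. Proofs

### A. Proof of Theorem III.1

**Part (a).** We use a sawtooth version of the Rokhlin tower construction from ergodic theory. Put $f(u,\theta)=\psi(u/\theta)$. Divide $\Theta$ into $N$ equal intervals with midpoints $\theta_i$, and let $i(\theta)$ index the interval containing $\theta$. By dominated convergence,
$$
\delta_N\triangleq\int\mathbb E\,[f(u,\theta)-f(u,\theta_{i(\theta)})]^2p(\theta)\,d\theta\to0.
$$
For an integer $b\ge4$, let $\zeta:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $\zeta(y)=y$ on $[1/b,1-1/b]$. Set
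$$
h(u,t)=b\sum_{j=1}^Nf(u,\theta_j)\,\zeta(t/b^j).
$$
Choose a smooth $\mu:\Theta\to[0,b^N]$ that equals $b^{i(\theta)-1}$ outside a set of training probability at most $\gamma$.

Let $T_0$ produce $(u,v-h(u,t),t)$, where $u=z_1$, $v$ is the Cauchy quantile transform of $z_2$, and $t=\Sigma z_3$. The injector adds $\mu(\theta)$ to $t$. Let $T_1(u,x,t)=(u,x+h(u,t),t/\Sigma)$. The other coordinates are unchanged.

The KL divergence between unit-scale Cauchy laws whose centers differ by $\Delta$ is $\log(1+\Delta^2/4)$ [14]. The chain rule gives
$$
\mathrm{KL}(P_\theta\|Q_\theta)=\frac{\mu^2}{2\Sigma^2}+\mathbb E\log(1+\Delta^2/4),
$$
where $\Delta=h(u,t)-h(u,t-\mu)-f(u,\theta)$ and $t\sim\mathcal N(0,\Sigma^2)$. The logarithm never exceeds $B=\log(1+(Nb+1)^2/4)$.

For large $\Sigma$, the fractional parts of all $t/b^j$ lie in $[2/b,1-1/b]$ with probability at least $1-4N/b$. Suppose this occurs and $\mu=b^{i-1}$. In $h(u,t)-h(u,t-\mu)$, the terms $j<i$ vanish by periodicity, and term $j\ge i$ equals $b^{i-j}f(u,\theta_j)$. Hence $|\Delta|\le|f(u,\theta_i)-f(u,\theta)|+1/(b-1)$. It follows that
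$$
\mathcal E\le\frac{\delta_N}2+\frac1{2(b-1)^2}+\Big(\frac{4N}b+\gamma\Big)B+\frac{b^{2N}}{2\Sigma^2}.
$$
Choosing $N,b,\gamma,\Sigma$ in this order makes the right side arbitrarily small.

**Part (b).** We first show that the normalized scores of a one-injector flow share a single envelope.

**Lemma VI.1.** Let $k=1$ and $G\in\mathcal G_1$, and suppose $\beta\le\epsilon_0$ on a compact interval $K$. Fix $\gamma>0$ and put $D(\theta)=(\hat F_G(\theta)+\gamma)^{1/2}$. There is a nondecreasing function $\Phi\ge0$ with
$$
\sum_{j\ge1}2^j\Phi(2^{-j})^2\le16d \tag{6}
$$
such that, for every event $A$, the function $m(\theta)=Q_\theta(A\cap\hat\Upsilon)$ satisfies
$$
|m'(\theta)|\le D(\theta)\big[\Phi(m(\theta))+2d\sqrt{\epsilon_0}\big]\quad\text{on }K. \tag{7}
$$

*Proof.* Let $W=T_0(Z)$ have density $w$. The map $T_1$ does not change the score. Therefore the score at the generated sample is
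$$
-\sum_{i=1}^d\Big[\frac{\mu_i'}{\sigma_i}\partial_i\log w(W)+\frac{\sigma_i'}{\sigma_i}\big(1+W_i\partial_i\log w(W)\big)\Big]=D(\theta)\,x_\theta^TS.
$$
Here $S\in\mathbb R^{2d}$ is a random vector that does not depend on $\theta$, and $x_\theta$ is deterministic and continuous. If $\mathcal K_\theta$ is the event $G(Z;\theta)\in\hat\Upsilon$, then $\mathbb E[(x_\theta^TS)^2;\mathcal K_\theta]\le1$.

We use the optimal design argument of Kiefer and Wolfowitz [15]. Work in the span of the $x_\theta$, and maximize $\det\Lambda$ over the convex hull of $\{x_\theta x_\theta^T:\theta\in K\}$. Differentiating toward $x_\theta x_\theta^T$ gives $x_\theta^T\Lambda^{-1}x_\theta\le2d$. By Carathéodory's theorem, $\Lambda=\sum_i\lambda_ix_{\theta_i}x_{\theta_i}^T$ with at most $4d^2$ terms.

Let $\mathcal K=\bigcap_i\mathcal K_{\theta_i}$ and $Y=(2d\,S^T\Lambda S)^{1/2}1_{\mathcal K}$. Then
$$
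\mathbb EY^2\le2d,\qquad \mathbb P(\mathcal K^c)\le4d^2\epsilon_0,\qquad |x_\theta^TS|\le Y\ \text{ on }\mathcal K.
$$
Let $Y^*$ be the decreasing rearrangement of $Y$ on $(0,1)$, and put $\Phi(a)=\int_0^aY^*$. Since $\hat\Upsilon$ is bounded, we may differentiate under the integral:
$$
m'=D\,\mathbb E[x_\theta^TS;\,G(Z;\theta)\in A\cap\hat\Upsilon].
$$
The part of this expectation on $\mathcal K$ is at most $\Phi(m)$ in modulus. The part on $\mathcal K^c$ is at most $2d\sqrt{\epsilon_0}$ by Cauchy–Schwarz. This proves (7).

Since $\Phi(a)/a$ is nonincreasing, $\Phi(a)^2/a\le2\int_{a/2}^a(\Phi(y)/y)^2dy$. Hardy's inequality [16] gives $\int_0^1(\Phi(y)/y)^2dy\le4\,\mathbb EY^2$. Summing over $a=2^{-j}$ proves (6). ∎

The location Fisher information of the Cauchy law is $1/2$. Hence
$$
F_R(\theta)=\frac1{2\theta}\int y^2\psi'(y)^2\varphi(\theta y)\,dy,
$$
and $\int_{I_j}F_R\le C_1$ for an absolute constant $C_1$.

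Fix $j\le n$, and put $a=2^{-j}$ and $A=\{a<u<2a,\ x>0\}$. For $\theta\in I_j$ we have $P_\theta(A)\le0.4a$ and
$$
-\frac d{d\theta}P_\theta(A)=\int_a^{2a}\frac{\varphi(u)\,(u/\theta)\,\psi'(u/\theta)}{\pi\theta\,(1+\psi(u/\theta)^2)}\,du\ge c_0.
$$
The constant $c_0>0$ is absolute, because $u\le1$, $u/\theta\in[1/2,2]$ and $a/\theta\ge1/2$.

Since $\overline{\mathrm{TV}}\le ca^2$, the first and last thirds of $I_j$ contain points $\theta_-$ and $\theta_+$ where $\mathrm{TV}\le3ca$. At these points $|m-P_\theta(A)|\le4ca$. For a small absolute $c$,
$$
m(\theta_-)\le a,\qquad m(\theta_-)-m(\theta_+)\ge c_0a/6,\qquad 2d\sqrt{\epsilon_0}\le a.
$$
Replace $\theta_-$ by the last point before $\theta_+$ where $m$ takes the value $m(\theta_-)$. Then $m\le a$ between the two points. Apply Lemma VI.1 on $K=[2^{-n},1]$, integrate (7), and use Cauchy–Schwarz:
$$
\frac{c_0a}6\le(\Phi(a)+a)\Big(a\int_{I_j}D^2\Big)^{1/2}.
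$$
Thus $(\int_{I_j}D^2)^{-1}\le72c_0^{-2}(\Phi(a)^2/a+a)$. Sum over $j$ using (6), multiply by $C_1$, and let $\gamma\to0$. This proves (4).

At least half of the terms in (4) are at most $2Cd/n$. Each corresponding octave contains a point where $F_R/\hat F_G\le2Cd/n$. ∎

### B. Proof of Theorem III.2

Suppose that $\overline{\mathrm{TV}}\to0$ along a sequence of flows indexed by $n$. The dimension and the $h_j$ may vary with $n$, while $\pi$ is fixed. Passing to a subsequence, $\mathrm{TV}\to0$ almost everywhere.

After relabeling, some partial derivative of $\pi_1$ is nonzero on an open set. By Fubini's theorem, there is an open segment $I$ on which $\pi_1$ is strictly monotone and $\mathrm{TV}\to0$ almost everywhere. We denote its parameter by $t$.

**Step 1: Choice of a complex power.** Put $\rho_j=\sqrt{\pi_j}$ and $\ell_j=\log\pi_j$. Each open subinterval determines an ideal of polynomial relations among these functions. Polynomial rings are Noetherian, so we can shrink $I$ until its ideal is maximal among these ideals.

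Every nonzero element of the function algebra $\mathcal R=\mathbb C[\rho_j,\ell_j]$ then has a nowhere dense zero set. In particular, $\mathcal R$ is an integral domain. Merge outcomes whose probabilities are proportional on $I$, which preserves the form (5) on $I$. The $\ell_j$ now have distinct classes modulo constants. Order the real span of these classes lexicographically in some basis. Let $I_0\subset I$ be the dense set where $\mathrm{TV}\to0$, and fix $t_0\in I_0$.

For $\tau\in\mathbb R$, put $\alpha=\frac12+\mathrm i\tau$. For $b\in\mathbb C^M$ and $J\subset\{1,\dots,M\}$, define
$$
v_b=\sum_jb_j\pi_j^{\alpha},\qquad
\mathcal W_J=\operatorname{span}\{\pi_i^{\alpha}\pi_j^{\bar\alpha}:i,j\in J\}.
$$
Write $\mathcal W$ for this space when $J$ is the full index set. It contains $1=\sum_j\pi_j$ and is closed under conjugation.

**Lemma VI.2.** There is $\tau\in\mathbb R$ for which the following hold.

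(i) $\mathcal W$ has only finitely many unimodular elements $\chi$ with $\chi(t_0)=1$.

(ii) Let $b$ have support $J$, and suppose that $|v_b|^2$ lies in the span of the unimodular elements of $\mathcal W_J$. Then $J$ is empty, or $J=\{j\}$ with $\pi_j$ constant.

*Proof.* Let $\mathcal R_4$ be the space of polynomial functions of degree at most four in the $\rho_j$, with basis $a_1,\dots,a_r$. Let $\lambda_1,\dots,\lambda_q$ represent the distinct classes of the functions $\ell_i-\ell_j+\ell_{i'}-\ell_{j'}$. We first choose $\tau$ so that
$$
\sum_{\nu=1}^q\mathcal R_4\,e^{\mathrm i\tau\lambda_\nu}\quad\text{is a direct sum.} \tag{8}
$$

Evaluate the $qr$ functions $a_ie^{\mathrm i\tau\lambda_\nu}$ at points $y_1,\dots,y_{qr}$ of $I$, and expand the determinant by blocks. Each assignment $l\mapsto\nu(l)$ of $r$ points to each class contributes a signed product of $r\times r$ minors of $[a_i(y_l)]$, multiplied by
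$$
\exp\Big(\mathrm i\tau\sum_l\lambda_{\nu(l)}(y_l)\Big).
$$
The $a_i$ are linearly independent on every subinterval. By induction using cofactor expansion, each minor is nonzero on a dense open set of points. Each difference $\lambda_\nu-\lambda_{\nu'}$ with $\nu\ne\nu'$ is nonconstant on every subinterval, so the frequencies of distinct assignments also differ on a dense open set. At a point in all these sets, the determinant is a nonzero exponential sum in $\tau$. Any real $\tau$ where it does not vanish gives (8).

For (i), note that $\pi_i^\alpha\pi_j^{\bar\alpha}=\rho_i\rho_je^{\mathrm i\tau(\ell_i-\ell_j)}$. Decompose a unimodular $\chi\in\mathcal W$ according to (8), and let $\lambda_+,\lambda_-$ be its highest and lowest classes. Since $\mathcal R$ is a domain, $\chi\bar\chi=1$ has a nonzero component of class $\lambda_+-\lambda_-$. So the two classes agree:
$$
\chi=ae^{\mathrm i\tau\lambda},\qquad a\bar a=1. \tag{9}
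$$
In particular, $a$ is a unit of $\mathcal R$. The units of a finitely generated $\mathbb C$-domain form a finitely generated group modulo $\mathbb C^*$ [17]. The set in (i) is therefore countable. It is also a real algebraic subset of $\mathcal W$, and hence finite.

For (ii), the case $|J|\le1$ is immediate. Suppose $|J|\ge2$. By (9), each class that occurs in $|v_b|^2$ must contain a unimodular element of $\mathcal W_J$. Let $i,i'$ index the highest and second highest classes of the $\ell$'s in $J$. Let $j,j'$ index the lowest and second lowest.

The highest class in $\mathcal W_J$ comes only from the pair $(i,j)$, and it occurs in $|v_b|^2$. Therefore $\rho_i\rho_j$ is constant.

The second highest class comes from $(i',j)$, from $(i,j')$, or from both. Their amplitudes are constant multiples of $\rho_{i'}/\rho_i$ and $\rho_{j'}/\rho_j$, and neither is constant. If both pairs have this class, then $\ell_{i'}-\ell_i+\ell_{j'}-\ell_j$ is constant, so the two amplitudes are reciprocal up to a constant.

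In every case, the amplitudes in this class lie in $\operatorname{span}\{g,1/g\}$ for a positive nonconstant continuous function $g$. The class occurs in $|v_b|^2$, because $g$ and $1/g$ are linearly independent. But
$$
|Ag+B/g|^2=|A|^2g^2+|B|^2g^{-2}+2\operatorname{Re}A\bar B
$$
cannot equal one on an interval of values of $g$. This is a contradiction. ∎

**Step 2: Fourier intensities.** Fix this $\tau$. TV is invariant under $T_1^{-1}$, and so is the form (5). We may therefore assume that $T_1$ is the identity. Let $\mathcal F$ be the unitary Fourier transform and $w$ the density of $T_0(Z)$. Then
$$
f_t^n(\omega)\triangleq|\mathcal F[q(\cdot;t)^\alpha](\omega)|^2=\Big(\prod_i\sigma_i(t)\Big)\,|\mathcal F[w^\alpha](\sigma(t)\odot\omega)|^2.
$$
Hence $f^n_t=U^n_tf^n$, where $f^n=f^n_{t_0}$ has integral one and the $U_t^n$ are normalized coordinate dilations. These are commuting invertible isometries of $L^1$, and $U^n_{t_0}$ is the identity.

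Put $b^n_j=\mathcal F[h_j^\alpha]$, so that $\int|b_j^n|^2=1$. The $h_j$ have disjoint supports, which gives $\mathcal F[p(\cdot;t)^\alpha](\omega)=v_{b^n(\omega)}(t)$. For $x,y\ge0$ we have $|x^\alpha-y^\alpha|\le2|\alpha||\sqrt x-\sqrt y|$. Plancherel's theorem and Cauchy–Schwarz now yield
$$
\big\|U_t^nf^n-|v_{b^n}(t)|^2\big\|_{L^1}\le4|\alpha|\sqrt{2\,\mathrm{TV}(t)}\to0\qquad(t\in I_0). \tag{10}
$$

**Step 3: A finite spectral decomposition.** Let $\mathcal X$ be the Banach space of $L^1$-bounded sequences modulo sequences that tend to zero. The sequences above define $f\in\mathcal X$ and commuting isometries $U_t$ of $\mathcal X$.

Choose $t_1,\dots,t_N\in I_0$ such that evaluation at $t_0,\dots,t_N$ is injective on the span of products of two elements of $\mathcal W$. This span contains $\mathcal W$. The algebra $A(\mathbb T^N)$ of absolutely convergent Fourier series acts continuously on $\mathcal X$, with the coordinate $\zeta_i$ acting as $U_{t_i}$. The annihilator $\mathcal I$ of $f$ is a closed ideal.

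Put $\zeta_0=1$. If $\sum_ia_ig(t_i)=0$ for all $g\in\mathcal W$, then (10) gives $\sum_ia_i\zeta_i\in\mathcal I$. Every common zero of $\mathcal I$ thus has the form $\zeta_i=\chi(t_i)$ with $\chi\in\mathcal W$. The function $\chi\bar\chi-1$ vanishes at the nodes, and hence everywhere. So $\chi$ is one of the functions $\chi_1,\dots,\chi_m$ of Lemma VI.2(i).

We use spectral synthesis: a closed ideal of $A(\mathbb T^N)$ with a finite zero set contains every element that vanishes on that set [18, Sec. 7.2]. Choose trigonometric polynomials $e_l$ equal to one at the point of $\chi_l$ and zero at the other $m-1$ points. Put $c_l=e_lf$, represented by an $L^1$-bounded sequence $c_l^n$. Then
$$
f=\sum_lc_l,\qquad U_tc_l=\chi_l(t)c_l\quad(t\in I_0). \tag{11}
$$
Synthesis gives (11) at the nodes. For any other $t\in I_0$, write $g(t)=\sum_ia_ig(t_i)$ for all $g\in\mathcal W$. By (10), $U_tf=\sum_ia_iU_{t_i}f$, and applying $e_l$ gives the claim.

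Let $\mathbb K_0\subset\mathbb T^m$ be the group generated by the points $(\chi_l(t))_l$, $t\in I_0$. Its closure $\mathbb K$ is topologically generated by a connected curve through the identity, so it is a torus. Define
$$
H_\kappa(c)=\sum_l\kappa_lc_l\chi_l\quad(\kappa\in\mathbb K,\ c\in\mathbb C^m),\qquad
\mathcal C=\{|v_b|^2:b\in\mathbb C^M\}.
$$
The set $\mathcal C$ is a closed cone in $\mathcal W$, which we norm by the values at the nodes. The function $\omega\mapsto|v_{b^n(\omega)}|^2$ takes values in $\mathcal C$, and so do all its normalized dilations. By (10) and (11),
$$
\int\big\||v_{b^n}|^2-H_1(c^n)\big\|\,d\omega\to0,\qquad
\int\operatorname{dist}(H_\kappa(c^n),\mathcal C)\,d\omega\to0\quad(\kappa\in\mathbb K_0). \tag{12}
$$

**Step 4: Contradiction.** Suppose that vectors $b,c$ make all the integrands in (12) vanish. We claim that $b_1=0$.

By continuity, $H_\kappa(c)\in\mathcal C$ for all $\kappa\in\mathbb K$. There are finitely many possible supports. So for some $J$, the set of $\kappa$ for which $H_\kappa(c)=|v_{b'}|^2$ with $b'$ of support $J$ is somewhere dense in $\mathbb K$.

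The coordinates $\kappa_l$ are distinct characters of $\mathbb K$. They are real analytic, so they remain linearly independent on that set. Consequently every $c_l\chi_l$ lies in $\mathcal W_J$. Lemma VI.2(ii), applied to $b'$, shows that $\mathcal W_J$ contains only constants. Thus $|v_b|^2=H_1(c)$ is constant. Applying the lemma to $b$ gives $b_1=0$, since $\pi_1$ is not constant.

Fix $\delta>0$. By the claim, the integrands have no common zero on the compact set where $\|b\|^2+\|c\|=1$ and $|b_1|^2\ge\delta$. Some finite sum $\Xi$ of them is therefore bounded below on this set by a positive constant. Homogeneity under $(b,c)\mapsto(\sqrt a\,b,ac)$ gives, for all $b,c$,
$$
|b_1|^2\le\delta(\|b\|^2+\|c\|)+C_\delta\,\Xi(b,c).
$$
Substitute $b^n(\omega)$ and $c^n(\omega)$, integrate, and use (12). We obtain
$$
1\le\delta\Big(M+\sup_n\int\|c^n\|\,d\omega\Big),
$$
which is false for small $\delta$. ∎

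### C. Proof of Theorem III.3

Choose the ball so large that $\int_{\Upsilon\setminus\hat\Upsilon}\sup_K(1+\|s\|^2)p\le\epsilon/4$. Let $\|s\|\le C_0$ on $\hat\Upsilon\times K$. Expanding $s_G=s+(s_G-s)$, as in [1], gives
$$
\|\hat F_G-F_R\|\le\epsilon/4+2C_0^2\mathrm{TV}+2C_0\sqrt{I_F}+I_F.
$$
Also $\beta\le\epsilon/4+\mathrm{TV}$. It suffices to make TV and $I_F$ uniformly small on $K$. The assertion about inverses then follows from the continuity of $F_R$.

**Step 1: Quantize the channel.** Fix $\theta_0\in K$ and $\delta>0$. The map
$$
r\mapsto\Big(\log\frac{p(r;\cdot)}{p(r;\theta_0)},\ s(r;\cdot)\Big)
$$
is measurable into the separable space $C(K;\mathbb R^{1+k})$. Partition $\hat\Upsilon$ and $\Upsilon\setminus\hat\Upsilon$ into countably many cells whose images have diameter at most $\delta$. Keep finitely many cells, and merge the rest into one leftover cell inside $\hat\Upsilon$ and one outside. By Assumption II.1, the leftovers can have total probability at most $\delta$ for all $\theta\in K$. Discard null cells, and call the others $B_1,\dots,B_M$.

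Let $\pi_j(\theta)=P_\theta(B_j)$, and let $h_j$ be the density of $P_{\theta_0}$ conditioned on $B_j$. This defines a quantized channel $\bar p$, whose score on $B_j$ is $\bar s=\mathbb E_\theta[s\mid B_j]$. Outside the leftovers, $e^{-\delta}\le\bar p/p\le e^\delta$ and $\|\bar s-s\|\le\delta$. On all of $\hat\Upsilon$, $\|\bar s-s\|\le2C_0$. Hence, on $K$,
$$
\mathrm{TV}(p,\bar p)\le2\delta,\qquad
\int_{\hat\Upsilon}\|\bar s-s\|^2q\le\delta^2+4C_0^2\big(\delta+\mathrm{TV}(q,\bar p)\big)
$$
for every density $q$.

It now suffices to approximate the density and score of $\bar p$. Approximating each $\log\pi_j$ and its gradient uniformly on $K$, we may further assume that $\pi_j=e^{\lambda_j}/\sum_ie^{\lambda_i}$ with $\lambda_j\in C_c^\infty(\mathbb R^k)$. The functions $\nabla\log\pi_j$ are then Lipschitz and bounded by some $C_1$.

**Step 2: Write, read and erase the parameter.** Write $z=(u,z',z_d)$ with $u\in\mathbb R^k$, which is possible because $k<d$. For $a>0$, let
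$$
g(x;y)=\sum_j\pi_j(y)\varphi(x-j/a).
$$
Let $V_y$ be the increasing map that takes $\mathcal N(0,1)$ to $g(\cdot;y)$. It is a diffeomorphism of $\mathbb R$ that depends smoothly on $y$. Apply these operations in order:

1. Multiply $u$ by $a$, then inject $+\theta$ to obtain $y=\theta+au$.
2. Apply the parameter-free diffeomorphism $(y,z',z_d)\mapsto(y,z',V_y(z_d))$.
3. Inject $-\theta$, then divide the first $k$ coordinates by $a$.

The output $(u,z',x)$ has standard normal $(u,z')$, and $x$ has conditional density $g(x;\theta+au)$. Its score is
$$
\sum_j\omega_j\nabla\log\pi_j(\theta+au),
$$
where the $\omega_j$ are the posterior probabilities of the mixture components. This score is bounded by $C_1$ for every $a$.

Let $\hat\jmath(x)$ index the nearest center $j/a$. Let $m_j$ be the law of a Gaussian vector with mean $(0,\dots,0,j/a)$ and identity covariance, conditioned on $\hat\jmath=j$. These laws have disjoint supports.

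As $a\to0$, the misclassification probability $\mathbb E(1-\omega_{\hat\jmath})$ tends to zero. So the output law approaches $\sum_j\pi_j(\theta)m_j$ in TV, and its score approaches $\nabla\log\pi_{\hat\jmath}(\theta)$ in mean square. Both limits are uniform in $\theta$. Fix a small $a$.

**Step 3: Decode.** By Lemma A.1, a smooth diffeomorphism takes all the $m_j$ simultaneously to within an arbitrarily small TV distance of the $h_j$. Append it to the flow. The output law is now close to $\bar p$, and the score of each sample is unchanged.

With probability close to one, the output lies in $B_{\hat\jmath}$, where $\bar s=\nabla\log\pi_{\hat\jmath}(\theta)$. At all other outputs in $\hat\Upsilon$, the two scores differ by at most $2C_1$. Thus TV and $I_F$ can be made uniformly small by a smooth member of $\mathcal G_2$.

**Step 4: Pass to a network.** By Lemma A.2, we can replace $T_0,T_1,T_2$ by networks whose inverses converge to the $T_i^{-1}$ in $C^2$ on compact sets. The injectors are already linear in $\theta$. The inverse flow then converges in $C^2$ on compact sets of $(r,\theta)$.

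By the change of variables formula, $q$ and $s_G$ converge uniformly on such sets. This gives uniform convergence of $I_F$ on $K$. It also gives uniform convergence in TV, since the limiting laws for $\theta\in K$ are tight. ∎

## Appendix: Auxiliary Lemmas

Both lemmas use classical ideas and are included for completeness.

**Lemma A.1.** Let $d\ge2$. Let $m_1,\dots,m_M$ be probability densities with disjoint supports, and likewise $h_1,\dots,h_M$. For every $\delta>0$ there is a smooth diffeomorphism $T$ of $\mathbb R^d$ with $\mathrm{TV}(T_\#m_j,h_j)\le\delta$ for all $j$.

*Proof.* Average the $m_j$ over finitely many cubes of a large, fine grid. Assign each cube to the index with the largest mass in it, discard the other masses, and renormalize. The averages converge in $L^1$ and the supports are disjoint, so the error tends to zero as the grid grows and is refined.

Round the masses to multiples of $1/n$, slice the cubes into boxes of mass $1/n$, and shrink the boxes slightly. Each $m_j$ is then within $\delta/2$ of an equal mixture of $n$ uniform laws on boxes, with all $Mn$ closed boxes disjoint. Do the same for the $h_j$, with the same $n$.

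For each $j$, match the source and target boxes by coordinatewise increasing affine maps. These maps are jointly isotopic to the inclusion: shrink the boxes toward their centers, move the centers without collisions, and expand. The middle step is possible because $d\ge2$. The isotopy extension theorem [19, Ch. 8] extends the maps to a diffeomorphism $T$. It takes each source mixture to its target mixture. ∎

**Lemma A.2.** Let $T$ be a smooth diffeomorphism of $\mathbb R^d$, $d\ge2$. There are parameter-free networks whose inverses converge to $T^{-1}$ in $C^2$ on compact sets.

*Proof.* This is the real form of the Andersén–Lempert argument [20]. After composing with an affine map, $S=T^{-1}$ satisfies $S(0)=0$ and $DS(0)=I$. The maps $S(tx)/t$ form a smooth isotopy from the identity to $S$.

Freeze its vector field on short time intervals and approximate it by polynomial fields. By continuous dependence for ODEs and the Lie–Trotter formula, it suffices to write each polynomial field as a sum of fields whose flows are couplings in suitable linear coordinates. Convergence with two derivatives follows by applying the same results to the variational equations.

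For $\ell\perp v$, the fields
$$
(\ell^Tx)^m\,v\qquad\text{and}\qquad(\ell^Tx)^m(v^Tx)\,v
$$
have such flows. The second has divergence $\|v\|^2(\ell^Tx)^m$. Powers of linear forms span all polynomials, so subtracting fields of the second type makes any polynomial field divergence-free.

Integrating the first $d-1$ components in $x_d$, and then the remaining component in $x_1$, writes a divergence-free polynomial field as a sum of fields $(\partial_dH)e_i-(\partial_iH)e_d$. Expanding each polynomial $H$ in powers of linear forms gives fields of the first type.

Finally, the inverses of these couplings are again couplings with polynomial shift and log-scale functions. SiLU perceptrons approximate those functions in $C^2$ on compact sets [21, Thm. 4.1]. ∎

## References

[1] H. V. Habi, H. Messer, and Y. Bresler, "Learning to bound: A generative Cramér-Rao bound," arXiv:2203.03695, 2022.

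[2] H. V. Habi, H. Messer, and Y. Bresler, "Learned Bayesian Cramér-Rao bound for unknown measurement models using score neural networks," arXiv:2502.00724, 2025.

[3] E. Scope Crafts, X. Zhang, and B. Zhao, "Bayesian Cramér-Rao bound estimation with score-based models," arXiv:2309.16076, 2023.

[4] A. Lugmayr, M. Danelljan, L. Van Gool, and R. Timofte, "SRFlow: Learning the super-resolution space with normalizing flow," in *Proc. ECCV*, 2020.

[5] T. Teshima et al., "Coupling-based invertible neural networks are universal diffeomorphism approximators," arXiv:2006.11469, 2020.

[6] I. Ishikawa et al., "Universal approximation property of invertible neural networks," arXiv:2204.07415, 2022.

[7] F. Koehler, V. Mehta, and A. Risteski, "Representational aspects of depth and conditioning in normalizing flows," arXiv:2010.01155, 2020.

[8] F. Draxler, S. Wahl, C. Schnörr, and U. Köthe, "On the universality of volume-preserving and coupling-based normalizing flows," arXiv:2402.06578, 2024.

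[9] A. Álvarez-López, J. Cheng, L. Zhang, and Q. Li, "Point interpolation and distributional universality in flow-based generative models," arXiv:2611.04207, 2026.

[10] J. Lyu et al., "Universality of parametric coupling flows over parametric diffeomorphisms," arXiv:2202.02906, 2022.

[11] T. S. Ferguson, "Location and scale parameters in exponential families of distributions," *Ann. Math. Statist.*, vol. 33, 1962.

[12] G. Choquet and J. Deny, "Sur l'équation de convolution $\mu=\mu*\sigma$," *C. R. Acad. Sci. Paris*, vol. 250, 1960.

[13] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Dev.*, vol. 17, 1973.

[14] F. Chyzak and F. Nielsen, "A closed-form formula for the Kullback-Leibler divergence between Cauchy distributions," arXiv:1905.10965, 2019.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

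[17] P. Samuel, "À propos du théorème des unités," *Bull. Sci. Math.*, vol. 90, 1966.

[18] W. Rudin, *Fourier Analysis on Groups*. Interscience, 1962.

[19] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[20] E. Andersén and L. Lempert, "On the group of holomorphic automorphisms of $\mathbb C^n$," *Invent. Math.*, vol. 110, 1992.

[21] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.
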